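# One Displacement Component Determines a Rough Random Shear Modulus in Three-Dimensional Elasticity Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a random shear modulus in three-dimensional isotropic elasticity from one scalar component of one displacement field. The pressure, the body force, the boundary data and the Lamé coefficient $\lambda\in(0,\infty]$ are unknown. For smooth moduli this problem is underdetermined. We prove that it has a unique solution for moduli that are uniformly rough of order $s>1$, as Matérn-type random fields are almost surely. Assume that the force and $1/\lambda$ are smoother than the modulus and that no part of the body moves rigidly. Then the measured component determines the modulus up to a constant factor, among all moduli that are no rougher. Nothing else is required of the load, and the component need only be known modulo smooth functions. Under a priori bounds, which include a lower bound on the shear strain, the recovery is Hölder stable, uniformly up to the incompressible limit. It follows that, in this class, the law of the measured component determines the law of the normalized modulus, and hence its mean and variance.

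**Keywords:** Stochastic inverse problems, elasticity imaging, nearly incompressible elasticity, rough random fields, identifiability, Hölder stability.

**2020 Mathematics Subject Classification:** 35R30, 35R60, 60G60, 74G75.

## 1. Introduction

The aim of this paper is to show that randomness in the shear modulus can make elasticity imaging uniquely solvable from data that would not suffice for a smooth modulus. Elasticity imaging locates tumors by deforming tissue, imaging the displacement, and inferring the shear modulus $\mu$. Three features of the experiment obstruct the last step. Ultrasound measures accurately only the component along the beam. Tissue is nearly incompressible, so the pressure cannot be read from the displacement. Finally, the forces that act on the imaged region are not known.

Gong, Khan, Sama and Zălinescu [16] argue that the modulus, the force and the boundary data should all be modeled as random. They develop a convex method for estimating the mean and variance of $\mu$. Their data are the whole displacement and the pressure, given as functions of finitely many random variables with a known density, and the load is known for each realization. They do not address identifiability, and they single out the unknown joint density as a key obstacle in practice.

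We ask whether the statistics of the component that is actually measured determine the statistics of $\mu$ when the loads are unknown. For smooth moduli, and so for finite-dimensional noise with smooth modes, they do not (Example 6.3). We show that they do for the standard infinite-dimensional models. The fine-scale fluctuations of $\mu$ contain waves in every direction near every point, and each wave acts as a separate probe of the local strain.

### 1.1. Literature review

Barbone and Gokhale [9] showed that in planar incompressible elasticity one displacement field leaves arbitrary functions undetermined. Albocher, Barbone, Oberai and Harari [2] showed that this can also happen in three dimensions, and that two independent fields leave at most five constants. Ammari, Waters and Zhang [4] proved stability in three dimensions, modulo a finite-dimensional kernel, from two fields that satisfy an ellipticity condition. For compressible bodies, Bal, Bellis, Imperiale and Monard [8] recover both Lamé coefficients from two nondegenerate fields. One field suffices, under further hypotheses, when $\lambda$ is known [3, 14]. A general theory with several unknown coefficients is given by Bretin, Kacedan and Seppecher [11]. All these results use every component of the displacement and a known body force. Reconstructions from one component have been studied numerically, for example in [15].

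For random coefficients, Cârstea [13] recovers laws from the law of the Dirichlet-to-Neumann map, and shows that finitely many of its moments are not enough. Alberti, Sanna and Santacesaria [1] identify finite-dimensional unknowns from one random load. In inverse scattering, Lassas, Päivärinta and Saksman [18] and Caro, Helin and Lassas [12] recover the principal symbol of the covariance of a random potential from one realization, using high-frequency data.

### 1.2. Main contributions

We consider the three-dimensional mixed system (2.1), with no boundary conditions. The force and $1/\lambda$ are unknown, but smoother than $\mu$.

(i) We introduce a deterministic property of uniform roughness of order $s>1$ (Definition 2.2). It holds almost surely for Matérn-type fields, which may be nonstationary, anisotropic or non-Gaussian (Theorem 6.1).

(ii) Suppose that $\log\mu$ is uniformly rough and that the displacement $u$ is not rigid on any ball. We prove that one component $e\cdot u$, known modulo smooth functions, determines $\mu$ up to a constant factor and $u$ up to a rigid motion (Theorem 5.2). The competing moduli need only be no rougher than $\mu$. If $\lambda$ is known and finite, the factor is determined too.

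(iii) Under a priori bounds and a lower bound on the shear strain, we prove Hölder stability, uniformly as $\lambda\to\infty$ (Theorem 5.1).

(iv) Among random models that satisfy the assumptions of (ii) almost surely, the law of $e\cdot u$ determines the law of the normalized modulus. Under the bounds of (iii), its mean and variance can be estimated from noisy samples without estimating a joint density (Theorem 6.2).

### 1.3. Comparison with earlier work

We know of no earlier uniqueness theorem for an infinite-dimensional class of shear moduli that uses one component of one field and allows an unknown body force. The results in [2, 4, 8] need several fields and nondegeneracy hypotheses on them. Here the roughness of the modulus produces the nondegeneracy (Lemma 3.4). In contrast to [1], the load need not be random, and it may depend on the modulus. In contrast to [12, 18], we recover the realization itself, including its smooth part. Our class excludes smooth moduli, so the results complement the deterministic theory rather than contain it.

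Several ideas are borrowed. Uniform roughness is a quantitative two-sided bound on an H-measure in the sense of Tartar [19]. Lemma 3.1 is an elementary form of Bony's paralinearization [10]. Reading a deformation from the local spectrum of a random texture appears in the work of Anderes and Stein [5].

## 2. Mixed elasticity problems with rough coefficients

This section fixes the model and the class of coefficients.

Let $U\subset\mathbb R^3$ be open and connected, let $e$ be a smooth unit vector field on $U$, and let $s>1$. We write $C^{s-}$ for the functions that lie in the Hölder space $C^r_{\rm loc}(U)$ for every $r<s$, and $C^{s+}$ for those that do so for some $r>s$. The strain is $\varepsilon=\frac12(\nabla u+\nabla u^\top)$, and $\operatorname{dev}\varepsilon$ is its trace-free part. With $c=1/\lambda\ge0$, the mixed elasticity system is

$$\sigma=2\mu\varepsilon+pI,\qquad-\operatorname{div}\sigma=f,\qquad\operatorname{div}u=cp\qquad\text{in }U.\tag{2.1}$$

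**Definition 2.1.** A *state of order $s$* is a tuple $S=(\mu,c,f,u,p)$ such that $0<\mu\in C^{s-}$, $0\le c\in C^{s+}$, $f\in C^{s+}$, and $(u,p)\in H^1_{\rm loc}\times L^2_{\rm loc}$ solves (2.1) weakly. It is *nowhere rigid* if $\varepsilon$ does not vanish identically on any ball.

Every state satisfies $\nabla u,p\in C^{s-}$. Indeed, with $F_0=-(2\varepsilon\nabla\mu+f)/\mu-p\nabla\mu/\mu^2$, system (2.1) gives

$$\Delta u+\nabla\big((c+1/\mu)p\big)=F_0,\qquad\Delta\big((2c+1/\mu)p\big)=\operatorname{div}F_0.\tag{2.2}$$

The claim follows by iterating the interior $L^q$ and Schauder estimates for the Laplacian.

Let $\Psi$ be the space of smooth complex functions supported in $\{1/2\le|\xi|\le2\}$. We write $\|\psi\|_N$ for the largest supremum of a derivative of order at most $N$, and $\psi(hD)$ for the Fourier multiplier with symbol $\psi(h\xi)$.

We call a ball $B$ *interior* if $\overline{3B}\subset U$. For such a ball we fix $\chi\in C_c^\infty(3B)$ equal to one on $\frac52B$, and $\psi(hD)w$ means $\psi(hD)(\chi w)$. Unless stated otherwise, $h\in\{4^{-j}:j\ge1\}$. An *$h$-cube* is a dyadic cube $Q$ of side $\sqrt h$, and we put

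$$[w]_Q=h^{-s}\Big(\frac1{|Q|}\int_Q|w|^2dx\Big)^{1/2}.$$

**Definition 2.2.** A function $g\in C^{s-}$ is *$s$-rough* if, for every interior ball $B$, there is $A\ge1$ such that

$$[\psi(hD)g]_Q\le A\|\psi\|_{L^2}+Ah^{1/A}\|\psi\|_A,\tag{2.3}$$

$$[\psi(hD)g]_Q\ge A^{-1}\|\psi\|_{L^2}-Ah^{1/A}\|\psi\|_A\tag{2.4}$$

for all $h$, all $h$-cubes $Q\subset2B$ and all $\psi\in\Psi$. It is *at most $s$-rough* if only (2.3) is required.

Thus the oscillations of wavelength $h$ of an $s$-rough function have size comparable to $h^s$, near every point and in every direction. Functions in $C^{s+}$ are at most $s$-rough, and so are $s'$-rough functions with $s'\ge s$.

For the stability estimate, we fix non-integers $r$ and $\rho$ with

$$\max\{s-1,(s+1)/2\}<r<s<\rho.$$

In particular, $r>1$, $r+1>s$ and $2r-1>s$.

**Definition 2.3.** A state is *$A$-bounded* on an interior ball $B$ if $g=\log\mu$ satisfies (2.3) with the constant $A$, and the norms

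$$\|\mu\|_{C^r},\quad\|1/\mu\|_{L^\infty},\quad\|u\|_{C^{r+1}},\quad\|p\|_{C^r},\quad\|c\|_{C^\rho},\quad\|f\|_{C^\rho}$$

on $3B$ are at most $A$. It is *$A$-nondegenerate* if, in addition, (2.4) holds with the constant $A$ and $|\operatorname{dev}\varepsilon|\ge1/A$ on $3B$.

## 3. High-frequency properties of the solution map

In this section we compute how the fine structure of the modulus appears in the solution.

Throughout Sections 3 and 4, $S$ is $A$-nondegenerate and $S'$ is $A$-bounded on $B$, and $0<\eta<1$. Primes refer to $S'$. The positive constants $C,N,K,\gamma$ depend only on $s,r,\rho,A,B,e$, and may change from line to line. Estimates hold on a ball between $B$ and $2B$, which we shrink finitely many times.

### 3.1. A calculus for the leading oscillations

Put $n=\xi/|\xi|$. A *symbol* is a polynomial $a(x,n)$ in $n$, of bounded degree, whose coefficients are bounded functions of $x$. For a function $w$, we write $a\hat w$ for the expression

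$$(x,h,\psi)\longmapsto\big((a(x,\cdot)\psi)(hD)w\big)(x).$$

The hat denotes this filtered version of $w$, not its Fourier transform. We use two relations:

- For functions or symbols, $W\approx W_1$ means $|W-W_1|\le C\eta^\gamma$.
- For expressions that depend on $(x,h,\psi)$, $Y\sim Y_1$ means
$$|Y-Y_1|\le C\|\psi\|_N\,h^s\big(h^\gamma+\eta^\gamma h^{-K}\big)\qquad\text{for all }h,\psi.$$

A relation $\sim$ may be multiplied by any symbol $a$, by replacing $\psi$ with $a(x,\cdot)\psi$.

The operator $\psi(hD)$ has the form $w\mapsto\int k(z)w(\cdot-hz)\,dz$. All moments of $k$ vanish, and $|k(z)|\le C\|\psi\|_N(1+|z|)^{-N}$. Hence polynomials are annihilated. Values of $w$ at a fixed distance from $x$, including the effect of the cutoff, contribute only terms $\sim0$. This gives the following rules.

- If $w$ is bounded in a Hölder space of order greater than $s$, then $\hat w\sim0$.
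- If $w\approx0$, then $\hat w\sim0$ and $\widehat{\partial_jw}\sim0$.
- If $a\approx0$ and $w$ is bounded, then $a\hat w\sim0$.

**Lemma 3.1.** *Let $w$ be bounded in $C^r$.*

*(a) If $F$ is smooth near a fixed compact set that contains the values of $w$, then $\widehat{F(w)}\sim DF(w)\hat w$. Here $w$ may be vector-valued.*

*(b) If $b$ is bounded in $C^{r-1}$, then*

$$\psi(hD)(wb)\sim w\,\psi(hD)b+b\,\psi(hD)w-ih\sum_j\partial_jw\,(\partial_j\psi)(hD)b.$$

*Proof.* Fix $x$ and let $d=|y-x|$ be small.

(a) Let $P$ be the Taylor polynomial of $w$ at $x$, so that $w-P=O(d^r)$. Then

$$F(w(y))-DF(w(x))w(y)=F(P(y))-DF(w(x))P(y)+O(d^{r+1}).$$

The explicit terms on the right are smooth in $y$, so they equal a polynomial up to $O(d^{r+1})$. The error is therefore $O(h^{r+1}\|\psi\|_N)$.

(b) We have

$$w(y)b(y)=w(x)b(y)+b(x)w(y)-w(x)b(x)+(y-x)\cdot\nabla w(x)\,(b(y)-b(x))+R_1R_2,$$

where $R_1=w(y)-w(x)-(y-x)\cdot\nabla w(x)$ and $R_2=b(y)-b(x)$. Here $R_1$ is a polynomial of size $O(d^2)$ plus $O(d^r)$, and $R_2$ is a polynomial of size $O(d)$ plus $O(d^{r-1})$. So $R_1R_2$ is a polynomial plus $O(d^{r+1}+d^{2r-1})$, and both exponents exceed $s$. Finally, the kernel $-z_jk(z)$ corresponds to the multiplier $-i\partial_j\psi$. □

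Put $g=\log\mu$, $\Pi=I-n\otimes n$, and

$$\alpha=\frac1{1+2\mu c}\in(0,1],\qquad\beta=\frac{1+\alpha}2.$$

The incompressible case is $\alpha=\beta=1$. Define the symbols

$$v=\varepsilon n-\beta(n\cdot\varepsilon n)n,\qquad L=v\otimes n+n\otimes v,\qquad T=2\mu\,\Pi\big(\varepsilon-\alpha(n\cdot\varepsilon n)I\big)\Pi.$$

**Lemma 3.2.** *We have*

$$\widehat{\partial_ju}\sim-2n_jv\,\hat g,\qquad\hat\varepsilon\sim-L\hat g,\qquad\hat\sigma\sim T\hat g,$$

*and the same relations hold for $S'$.*

*Proof.* Put $z=\sum_jn_j\widehat{\partial_ju}$. Since $n_j\widehat{\partial_ku}\sim n_k\widehat{\partial_ju}$, we have $\widehat{\partial_ju}\sim n_jz$. By Lemma 3.1(a) and $\hat c\sim0$,

$$\hat\sigma\sim2\mu\varepsilon\hat g+\mu(z\otimes n+n\otimes z)+\hat pI,\qquad n\cdot z\sim c\hat p.$$

The equation $\operatorname{div}\sigma=-f$ gives $\hat\sigma n\sim0$, that is,

$$2\mu\varepsilon n\,\hat g+\mu z+(1+\mu c)\hat p\,n\sim0.$$

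The component along $n$ yields $\hat p\sim-2\mu\alpha(n\cdot\varepsilon n)\hat g$. Since $(1+\mu c)\alpha=\beta$, it follows that $z\sim-2v\hat g$. Substitution gives the formulas for $\hat\varepsilon$ and $\hat\sigma$. □

### 3.2. Consequences of roughness

The next lemma turns relations between oscillations into pointwise information.

**Lemma 3.3.** *Let $a,a'$ be scalar symbols whose coefficients are bounded in a fixed Hölder norm. If $a\hat g\sim a'\hat g'$, then*

$$|a(x,n)|\le A^2|a'(x,n)|+C\eta^\gamma\qquad\text{for }|n|=1.$$

*In particular, $a\hat g\sim0$ implies $a\approx0$.*

*Proof.* Let $Q$ be an $h$-cube that contains $x_0$. On $Q$, the coefficients of $a-a(x_0,\cdot)$ are $O(h^\gamma)$. We estimate this difference, monomial by monomial, with (2.3), and apply (2.4) to $a(x_0,\cdot)\psi$. The result is

$$A^{-1}\|a(x_0,\cdot)\psi\|_{L^2}\le[a\hat g]_Q+Ch^\gamma\|\psi\|_N.\tag{3.1}$$

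In the same way, $[a'\hat g']_Q\le A\|a'(x_0,\cdot)\psi\|_{L^2}+Ch^\gamma\|\psi\|_N$. We combine these bounds with the hypothesis and take $h$ comparable to a small power of $\eta$. This gives

$$\|a(x_0,\cdot)\psi\|_{L^2}\le A^2\|a'(x_0,\cdot)\psi\|_{L^2}+C\eta^\gamma\|\psi\|_N.$$

Now let $\psi$ be an $L^2$-normalized bump of radius $\delta$ centered at the unit vector $n$. Then

$$|a(x_0,n)|\le A^2|a'(x_0,n)|+C\delta+C\eta^\gamma\delta^{-N-3/2}.$$

We conclude by taking $\delta$ to be a small power of $\eta$. If $\eta$ is bounded away from zero, the claim is trivial. □

Lemmas 3.1–3.3 do not use the lower bound on $\operatorname{dev}\varepsilon$. The next lemma does. It says that no load can keep the stress close to an algebraic hypersurface on a ball.

**Lemma 3.4.** *Let $\Phi(\sigma;\mu,c,e)$ be a polynomial in the symmetric matrix $\sigma$, with coefficients smooth in $(\mu,c,e)$. Assume that it is a nonzero polynomial for all $\mu>0$, $c\ge0$ and $|e|=1$. Evaluate $\Phi$ along the state $S$. If $W$ is bounded in a fixed Hölder norm and $\Phi W\approx0$, then $W\approx0$.*

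*Proof.* We first show that, for all symmetric $M$ and all $m_0\in\mathbb R$,

$$|M|\le C\max_{|n|=1}|m_0+M:T(x,n)|.\tag{3.2}$$

By compactness, it suffices to prove that $M=0$ whenever $\operatorname{dev}\varepsilon\neq0$ and $M:T$ is constant on the sphere. We have

$$\frac{M:T}{2\mu}=M:\varepsilon-2Mn\cdot\varepsilon n-\alpha(n\cdot\varepsilon n)\operatorname{tr}M+(1+\alpha)(n\cdot Mn)(n\cdot\varepsilon n).$$

If this is constant, homogenizing to degree four shows that the irreducible polynomial $|\xi|^2$ divides $(\xi\cdot M\xi)(\xi\cdot\varepsilon\xi)$. Since $\varepsilon$ is not a multiple of $I$, we get $M=m_1I$. The expression then equals $m_1(\operatorname{tr}\varepsilon-(1+2\alpha)\,n\cdot\varepsilon n)$, so $m_1=0$. This proves (3.2).

Fix $x_0$, let $\delta$ be small, and put $M_j(\delta)=\sup_{B(x_0,\delta)}|\nabla^j_\sigma\Phi|$. Let $\Theta$ be a component of $\nabla_\sigma^j\Phi$. Lemmas 3.1(a) and 3.2 hold for every $\eta$, so

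$$\hat\Theta=(\mu\,\partial_\mu\Theta+\nabla_\sigma\Theta:T)\,\hat g+O(h^{s+\gamma}\|\psi\|_N).$$

Fix a nonzero radial $\psi$ and let $h\le\delta^3$. The $h$-cubes that meet $B(x_0,\delta/2)$ lie in $B(x_0,3\delta/4)$. On that ball, the decay of the kernel gives $|\hat\Theta|\le C(M_j(\delta)+h^{s+1})$. We apply (3.1), use the equivalence of norms on polynomials of bounded degree on the sphere, and then apply (3.2). This yields

$$M_{j+1}(\delta/2)\le C\big(h^{-s}M_j(\delta)+h^\gamma\big),\qquad h\le\delta^3.$$

We may assume that $\gamma\le1/3$.

Let $\ell$ bound the degree of $\Phi$, and put $k_j=(1+s/\gamma)^{\ell-j}$. Suppose that $M_0(\delta)\le\delta^{k_0}$. Taking $h$ comparable to $\delta^{k_{j+1}/\gamma}$ at step $j$, we obtain $M_j(2^{-j}\delta)\le C\delta^{k_j}\le C\delta$ for all $j\le\ell$. So all $\sigma$-derivatives of $\Phi$ at $x_0$ are $O(\delta)$. For small $\delta$ this is impossible, because $\Phi$ is a nonzero polynomial and the parameters range over a compact set.

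Hence $B(x_0,\delta)$ contains a point where $|\Phi|>\delta^{k_0}$. By the Hölder continuity of $W$,

$$|W(x_0)|\le C\eta^\gamma\delta^{-k_0}+C\delta^\gamma.$$

It remains to take $\delta$ to be a small power of $\eta$. □

## 4. Identification of the strain from one component

We now recover the whole strain from the measured component. Assume that, on $3B$,

$$e\cdot(u-u')=w_1+w_2,\qquad|w_1|\le\eta,\qquad\|w_2\|_{C^{\rho+1}}\le A.\tag{4.1}$$

The data error thus has a small part and a smooth part, and the smooth part need not be small.

The key object is the symbol $q=e\cdot v$. It is the restriction to the sphere of the cubic form

$$\tilde q(\xi)=|\xi|^2\,e\cdot\varepsilon\xi-\beta(e\cdot\xi)(\xi\cdot\varepsilon\xi).$$

At a given point, choose orthonormal coordinates with $e=e_1$. Write $\xi=(\xi_1,\zeta)$ and $\omega=(\varepsilon_{12},\varepsilon_{13})$, and let $G$ be the lower $2\times2$ block of $\varepsilon$. Then

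$$\tilde q=(1-\beta)\varepsilon_{11}\xi_1^3+(|\zeta|^2-\alpha\xi_1^2)\,\omega\cdot\zeta+\xi_1\,\zeta\cdot(\varepsilon_{11}I-\beta G)\zeta.\tag{4.2}$$

This formula shows that $q\not\equiv0$ whenever $\operatorname{dev}\varepsilon\ne0$.

Let $\Delta_1$ be the discriminant of $\tilde q$. It is a polynomial in the coefficients that vanishes exactly when the complex projective curve $\tilde q=0$ is singular. Let $\Delta_2=\prod_{i<j}(\varepsilon_i-\varepsilon_j)^2$, where $\varepsilon_i$ are the eigenvalues of $\varepsilon$. Both are polynomials in $\sigma$, because

$$2\mu\varepsilon=\sigma-\frac{\operatorname{tr}\sigma}{3+2\mu c}\,I.$$

**Lemma 4.1.** *Both $\Delta_1$ and $\Delta_2$ satisfy the hypothesis of Lemma 3.4.*

*Proof.* Every trace-free $\varepsilon$ is attained, by $\sigma=2\mu\varepsilon$. This settles $\Delta_2$. For $\Delta_1$, take $\varepsilon_{11}=0$, $\omega=(1,0)$ and $G=\beta^{-1}\operatorname{diag}(1,-1)$. Then

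$$\tilde q=\xi_3^2(\xi_1+\xi_2)+P,\qquad P=\xi_2(\xi_2^2-\xi_1\xi_2-\alpha\xi_1^2).$$

At a singular point, $\xi_3(\xi_1+\xi_2)=0$. If $\xi_3=0$, then $P$ has a repeated factor, which is false because $\alpha>0$. If $\xi_3\neq0$, then $\xi_1=-\xi_2\ne0$ and $P(1,-1)=0$, whereas $P(1,-1)=\alpha-2\ne0$. □

We shall use the Łojasiewicz inequality [7, Corollary 2.6.7]. It states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^\gamma$.

**Theorem 4.2.** *Under (4.1), we have $\varepsilon'\approx\varepsilon$, $\mu'c'\approx\mu c$, and $q\,(\hat g-\hat g')\sim0$.*

*Proof.* **Step 1: comparing the cubics.** Differentiate (4.1). The functions $\partial_je\cdot(u-u')$ and $\partial_jw_2$ are bounded in Hölder spaces of order greater than $s$, and $w_1\approx0$. Hence $e\cdot\widehat{\partial_ju}\sim e\cdot\widehat{\partial_ju'}$. Lemma 3.2 gives

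$$q\hat g\sim q'\hat g'.\tag{4.3}$$

By Lemma 3.3,

$$F_1:=\max_{|n|=1}\big(|q|-A^2|q'|\big)_+\approx0.$$

**Step 2: the strains are parallel.** Write $X\wedge Y=X\otimes Y-Y\otimes X$ for matrices $X,Y$, and put

$$W=|\beta-\beta'|+|\varepsilon\wedge\varepsilon'|.$$

Since $\operatorname{tr}\varepsilon=cp$ and $1-\beta=\alpha\mu c$, we have $|\operatorname{tr}\varepsilon|\le C(1-\beta)$, and likewise for $S'$. These inequalities and the a priori bounds confine $(e,\varepsilon,\beta,\varepsilon',\beta')$ to a compact semialgebraic set. We claim that, on this set, $F_1=0$ implies $\Delta_1W=0$.

Suppose that $F_1=0$ and $\Delta_1\ne0$. Then $\tilde q$ is irreducible over $\mathbb C$, $\tilde q'\neq0$, and every real zero of $\tilde q'$ is a zero of $\tilde q$. A real form of odd degree has a zero on every real projective line. So $\tilde q'$ has infinitely many real projective zeros, and Bézout's theorem gives $\tilde q'=t\tilde q$ with $t\ne0$.

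We compare coefficients in (4.2). Since $\xi_1$ does not divide $\tilde q$, we have $\omega\ne0$. Hence $\omega'=t\omega$ and $\alpha'=\alpha$. If $\beta<1$, the coefficient of $\xi_1^3$ gives $\varepsilon'_{11}=t\varepsilon_{11}$. If $\beta=1$, both strains are trace-free, and the identity $\operatorname{tr}(\varepsilon_{11}I-G)=3\varepsilon_{11}$ gives the same conclusion. In both cases $G'=tG$ follows. Thus $\varepsilon'=t\varepsilon$ and $W=0$, as claimed.

The Łojasiewicz inequality now yields $\Delta_1W\approx0$, and Lemmas 3.4 and 4.1 yield $W\approx0$. Since $\alpha,\alpha'\ge1/C$, this gives $\mu c\approx\mu'c'$. It also gives $\varepsilon'\approx t\varepsilon$, where $t$ now denotes the Lipschitz function $(\varepsilon:\varepsilon')/|\varepsilon|^2$.

**Step 3: the factor is one.** By Step 2, $q'\approx tq$ and $L'\approx tL$. So (4.3) becomes

$$q\hat g\sim tq\hat g'.\tag{4.4}$$

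With Lemma 3.2, this implies

$$q\hat\varepsilon'\sim-tqL\hat g'\sim-qL\hat g\sim q\hat\varepsilon.$$

We apply Lemma 3.1(a) to the function $\varepsilon\wedge\varepsilon'\approx0$ and multiply by $q$:

$$0\sim q\,(\hat\varepsilon\wedge\varepsilon'+\varepsilon\wedge\hat\varepsilon')\sim(t-1)\,q\,\hat\varepsilon\wedge\varepsilon\sim(1-t)\,q\,(L\wedge\varepsilon)\,\hat g.$$

Lemma 3.3, applied to each entry, gives $(1-t)\,q\,L\wedge\varepsilon\approx0$.

If $\operatorname{dev}\varepsilon\ne0$, then $L\wedge\varepsilon\not\equiv0$ on the sphere. Otherwise $L=\tau(n)\varepsilon$ for all $n$. Since $\Pi Ln=\Pi\varepsilon n$, this forces $\tau(n)=1$ whenever $n$ is not an eigenvector of $\varepsilon$. Since $\Pi L\Pi=0$, we get $\Pi\varepsilon\Pi=0$ for a dense set of $n$, and so $\varepsilon=0$, a contradiction.

As $q\not\equiv0$ too, compactness gives $\max_{|n|=1}|q\,L\wedge\varepsilon|\ge1/C$. Hence $t\approx1$, which proves $\varepsilon'\approx\varepsilon$. The last assertion follows from (4.4). □

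## 5. Identification of the shear modulus

Knowing the strain does not yet determine $\mu$, because the pressure and the force are unknown. We eliminate the pressure and the oscillations of $\mu'/\mu$ at the same time, by testing the equilibrium equation in the direction $n\times\varepsilon n$. This step relies on the third dimension.

**Theorem 5.1.** *Let $S$ and $S'$ be states of order $s>1$. Assume that $S$ is $A$-nondegenerate and $S'$ is $A$-bounded on an interior ball $B$, and that (4.1) holds with $0<\eta<1$. Then*

$$\sup_B\Big(\Big|\nabla\log\frac{\mu'}{\mu}\Big|+|\varepsilon'-\varepsilon|+|\mu'c'-\mu c|\Big)\le C\eta^\gamma,$$

*where $C,\gamma>0$ depend only on $s,r,\rho,A,B,e$. In particular, they do not depend on a positive lower bound for $c$ or $c'$.*

*Proof.* Put $\theta=\mu'/\mu$ and $b=\nabla\theta$. In view of Theorem 4.2, it remains to show that $b\approx0$. That theorem and Lemma 3.1(a) give

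$$q\hat\theta\sim0.\tag{5.1}$$

We have $\sigma'=\theta\sigma+\varpi I+R$, where $\varpi=p'-\theta p$ and $R=2\mu'(\varepsilon'-\varepsilon)\approx0$. Taking the divergence, we find

$$\sigma b+\nabla\varpi+\operatorname{div}R=\theta f-f'.\tag{5.2}$$

Let $m=n\times\varepsilon n$. For fixed $x$, put $\psi_i=q^2m_i\psi$. We apply $\psi_i(hD)$ to the $i$-th component of (5.2), evaluate at $x$, and sum over $i$.

The term $\nabla\varpi$ contributes $\sim0$, because $m\cdot n=0$. The terms $\operatorname{div}R$ and $f'$ contribute $\sim0$ by the rules of Section 3.1. The term $\theta f$ contributes $q^2(m\cdot f)\hat\theta\sim0$, by Lemma 3.1(a) and (5.1).

By Lemma 3.1(b), the term $\sigma b$ contributes, up to $\sim0$,

$$\sum_{i,k}\sigma_{ik}\,\psi_i(hD)\partial_k\theta\;+\;q^2\,m\cdot\hat\sigma b\;+\;\sum_{i,j,k}\partial_j\sigma_{ik}\,(\xi_k\partial_j\psi_i)(hD)\theta.$$

The first sum is $\sim0$, because $\sigma n=2\mu\varepsilon n+pn$ is orthogonal to $m$. In the last sum, each multiplier has the form $q\tilde\psi$ with $\tilde\psi\in\Psi$ and $\|\tilde\psi\|_N\le C\|\psi\|_{N+1}$. This is the reason for the factor $q^2$. So the last sum is $\sim0$ by (5.1).

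Only the middle term remains. By Lemma 3.2, $q^2(m\cdot Tb)\hat g\sim0$, and Lemma 3.3 gives

$$F_1:=\max_{|n|=1}|q^2\,m\cdot Tb|\approx0.$$

We claim that $F_1=0$ implies $\Delta_2|b|=0$. Suppose that $F_1=0$ and that the eigenvalues of $\varepsilon$ are distinct. Then $q\not\equiv0$, so $m\cdot Tb\equiv0$. Since $m$ is orthogonal to $n$ and $\varepsilon n$, in an eigenbasis of $\varepsilon$ we have

$$\frac{m\cdot Tb}{2\mu}=m\cdot\big(\varepsilon b-\alpha(n\cdot\varepsilon n)b\big)=\sum_{\rm cyclic}(\varepsilon_3-\varepsilon_2)\,n_2n_3\,\big(\varepsilon_1-\alpha\,n\cdot\varepsilon n\big)\,b_1.$$

The three summands have different parities under the reflections $n_i\mapsto-n_i$, so each vanishes identically. Since $\alpha>0$ and $n\cdot\varepsilon n$ is not constant, $b=0$. This proves the claim.

The Łojasiewicz inequality, on a compact set of values of $(e,\mu,\varepsilon,\alpha,b)$ with $\alpha\geq 1/C$, gives $\Delta_2|b|\approx0$. Since $b$ is bounded in $C^{r-1}$, Lemmas 3.4 and 4.1 give $b\approx0$. □

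We can now prove the main uniqueness theorem, which requires no a priori bounds.

**Theorem 5.2.** *Let $S$ and $S'$ be states of order $s>1$ on the connected open set $U\subset\mathbb R^3$. Assume that $S$ is nowhere rigid, that $\log\mu$ is $s$-rough, and that $\log\mu'$ is at most $s$-rough. If*

$$e\cdot(u-u')\in C^{(s+1)+},$$

*and in particular if $e\cdot u=e\cdot u'$, then there is a constant $\theta>0$ such that*

$$\mu'=\theta\mu,\qquad c'=c/\theta,\qquad\varepsilon'=\varepsilon\qquad\text{in }U.$$

*Thus $u'-u$ is an infinitesimal rigid motion. If also $c=c'\not\equiv0$, then $\mu'=\mu$.*

*Proof.* Choose $\rho>s$ so close to $s$ that $c,c',f,f'\in C^\rho_{\rm loc}$ and $e\cdot(u-u')\in C^{\rho+1}_{\rm loc}$.

We first show that $\{\operatorname{dev}\varepsilon\ne0\}$ is dense. Suppose that $\varepsilon=a(x)I$ on a ball. There, Lemma 3.2 gives $(\operatorname{dev}L)\hat g\sim0$ for every $\eta$, so $\operatorname{dev}L=0$ by Lemma 3.3. Since $L=2a(1-\beta)\,n\otimes n$, we get $a(1-\beta)=0$. Where $\beta=1$, we have $c=0$ and $3a=\operatorname{div}u=0$. Thus $\varepsilon=0$ on the ball, which is excluded.

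Around any point with $\operatorname{dev}\varepsilon\neq0$, there is a ball on which the hypotheses of Theorem 5.1 hold for some $A$, with $w_1=0$. Let $\eta\to0$. We obtain $\nabla(\mu'/\mu)=0$, $\varepsilon'=\varepsilon$ and $\mu'c'=\mu c$ on a dense set, and by continuity on $U$. The conclusion follows because $U$ is connected. □

The factor $\theta$ cannot be removed in general, since multiplying $\mu$, $p$, $f$ and $\lambda$ by one constant leaves $u$ unchanged.

**Remark 5.3.** A state is nowhere rigid if $\operatorname{curl}f$ does not vanish identically on any ball. It is also nowhere rigid if $f=0$, $s>2$, $c$ is either zero or everywhere positive, and $u$ is not a rigid motion. Indeed, with $P=(2c+1/\mu)p$, the equations (2.2) then give, locally,

$$|\Delta u|+|\Delta P|\le C(|\nabla u|+|P|+|\nabla P|).$$

Aronszajn's unique continuation theorem [6] applies after subtracting a rigid motion and, if $c=0$, a constant pressure.

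**Remark 5.4.** A tumor may have a sharp boundary. Let a smooth surface with normal $\nu$ divide $U$ into two connected open sets $U_\pm$, on each of which Theorem 5.2 applies. Assume that both states satisfy (2.1) weakly across the surface, and that their stresses are continuous up to it from each side. On $U_\pm$ we have $\mu'=\theta_\pm\mu$ and $\sigma'=\theta_\pm\sigma+\varpi_\pm I$. Continuity of the tractions gives

$$(\theta_+-\theta_-)\sigma\nu+(\varpi_+-\varpi_-)\nu=0.$$

So the stiffness contrast is determined if the shear traction is nonzero at one point of the surface.

## 6. Stochastic elasticity imaging inverse problem

We now verify roughness for random fields and draw the statistical conclusions.

### 6.1. Rough random fields

Let $y_1,y_2,\dots$ be independent centered random variables of variance one, with $\sup_k\mathbb E|y_k|^m<\infty$ for every $m$. Let $Z=\sum_ky_k\varphi_k$, where the $\varphi_k$ are real continuous functions on $U$. Assume that

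$$\sum_k\varphi_k(x)\varphi_k(y)=(2\pi)^{-3}\int e^{i(x-y)\cdot\xi}\Lambda(x,\xi)\,d\xi,\qquad x,y\in U,$$

where, on $\mathbb R^3\times\mathbb R^3$ and for all multi-indices $j,l$,

$$|\partial_x^j\partial_\xi^l\Lambda|\le C_{jl}(1+|\xi|)^{-2s-3-|l|},\qquad\operatorname{Re}\Lambda\ge C^{-1}|\xi|^{-2s-3}\ \text{ for large }|\xi|.$$

The Gaussian Matérn field of smoothness $s$ corresponds to $\Lambda=(1+|\xi|^2)^{-s-3/2}$. Its Karhunen–Loève expansion on a bounded domain is also covered when the Gaussian variables are replaced by uniform ones.

**Theorem 6.1.** *Let $s>1$. Almost surely, $Z$ is $s$-rough. On the same event, $\log\mu$ is $s$-rough for every modulus $\mu(x)=H(x,Z(x))$, where $H(x,z)$ is smooth and positive and $\partial_zH\ne0$ near the graph of $Z$.*

*Proof.* Fix an interior ball $B$ and put $Z_\psi=h^{-s}\psi(hD)Z$. In this proof we also allow any $h\in(0,1)$, and multipliers supported in $\{1/4\le|\xi|\le3\}$.

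The covariance operator of $\chi Z$ is pseudodifferential of order $-2s-3$. Over $2B$, its symbol equals $\Lambda$ up to a rapidly decreasing term. The multipliers localize it to frequencies of size $1/h$. The composition formula [17, Theorem 18.1.8] and integration by parts give, for some $N$,

$$\big|\mathbb E\,Z_\psi(x)\overline{Z_\psi(y)}\big|\le C\|\psi\|_N^2\,(1+|x-y|/h)^{-2},\tag{6.1}$$

and, for $x\in2B$,

$$\mathbb E|Z_\psi(x)|^2=(2\pi)^{-3}\int|\psi(\xi)|^2\,h^{-2s-3}\operatorname{Re}\Lambda(x,\xi/h)\,d\xi+O(h\|\psi\|_N^2).\tag{6.2}$$

We use Whittle's inequalities [20]. They bound the $L^m$ norms of $\sum a_ky_k$ and $\sum a_{kl}(y_ky_l-\delta_{kl})$ by $C_m$ times the $\ell^2$ norm of the coefficients.

The first inequality and (6.1) bound all moments of $Z_\psi(x)$, uniformly in $h$ and $x$. Away from $3B$, the decay of the kernel applies. A Littlewood–Paley decomposition then shows that, almost surely, $\chi Z$ lies in the Besov space $B^{s_1}_{m,m}$ for all $s_1<s$ and $m<\infty$. Hence $Z\in C^{s-}$.

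For an $h$-cube $Q\subset2B$, put

$$Y_Q(\psi,\phi)=\frac1{|Q|}\int_Q\big(Z_\psi\overline{Z_\phi}-\mathbb E\,Z_\psi\overline{Z_\phi}\big)\,dx.$$

This is a centered quadratic form in the $y_k$. By (6.1), the squared $\ell^2$ norm of its coefficients is at most

$$\frac1{|Q|^2}\iint_{Q\times Q}\big|\mathbb EZ_\psi(x)\overline{Z_\psi(y)}\big|\,\big|\mathbb EZ_\phi(x)\overline{Z_\phi(y)}\big|\,dx\,dy\le Ch^{3/2}\|\psi\|_N^2\|\phi\|_N^2.$$

Therefore $\|Y_Q(\psi,\phi)\|_{L^8(\mathbb P)}\le Ch^{3/4}\|\psi\|_N\|\phi\|_N$.

To make this uniform in $\psi$, fix a smooth $\phi_0$ that is supported in the larger annulus and equals one on the smaller one. Put $\phi_l=\phi_0e^{il\cdot\xi}$ for $l\in\mathbb Z^3$. Every $\psi\in\Psi$ has a Fourier expansion $\psi=\sum_l\psi_l\phi_l$, with $|\psi_l|\le C(1+|l|)^{-N-4}\|\psi\|_{N+4}$. Since $\|\phi_l\|_N\le C(1+|l|)^N$, the variable

$$Y_Q^*=\sup_{\psi\in\Psi,\ \|\psi\|_{N+4}\le1}|Y_Q(\psi,\psi)|$$

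has $L^8$ norm at most $Ch^{3/4}$. So $\mathbb P(Y_Q^*>h^{1/2})\le Ch^2$.

There are $O(h^{-3/2})$ cubes at each scale $h=4^{-j}$. By the Borel–Cantelli lemma, almost surely $Y_Q^*\le h^{1/2}$ for all cubes at all but finitely many scales. Together with (6.2), this gives (2.3) and (2.4). The remaining scales are absorbed by enlarging $A$. A countable family of balls suffices, since every $\overline{2B}$ is covered by finitely many of them.

Finally, Lemma 3.1(a) gives

$$\psi(hD)\log\mu=(\partial_zH/H)\,\psi(hD)Z+O(h^{s+\gamma}\|\psi\|_N).$$

The absolute value of the factor is locally bounded above and below, so (2.3) and (2.4) hold for $\log\mu$. □

The theorem covers lognormal moduli and positive affine ones. The function $H$ may itself be random, for instance through a smooth tumor profile with a random location. The exceptional event depends only on $Z$. Hence, almost surely, Theorem 5.2 applies simultaneously to all nowhere rigid states of order $s$ with the modulus $\mu$.

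### 6.2. The law, the mean and the variance

A *rough random state* is a random variable with values in $C(U;\mathbb R^9)$ whose law is carried by a Borel set of nowhere rigid states of some order $s>1$, each with $s$-rough $\log\mu$. No independence between the modulus and the loads is assumed. Fix $x_0\in U$ and put $\bar\mu=\mu/\mu(x_0)$.

**Theorem 6.2.** *(a) Let $S$ and $S'$ be rough random states, possibly of different orders. If $e\cdot u$ and $e\cdot u'$ have the same law, then $\bar\mu$ and $\bar\mu'$ have the same law. If, moreover, $c=c'$ is deterministic and not identically zero, then $\mu$ and $\mu'$ have the same law.*

*(b) Let $S$ be a rough random state that is almost surely $A$-nondegenerate on an interior ball $B\ni x_0$. Let $S_1,\dots,S_M$ be independent copies of $S$, and let the data $z_i$ satisfy $|z_i-e\cdot u_i|\le\eta$ on $3B$. There are estimators $\mathsf m$ and $\mathsf v$, computed from the $z_i$, the noise level and the a priori bounds, such that for every $x\in B$,*

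$$\big\|\mathsf m(x)-\mathbb E\bar\mu(x)\big\|_{L^2(\mathbb P)}+\big\|\mathsf v(x)-\operatorname{Var}\bar\mu(x)\big\|_{L^2(\mathbb P)}\le C\big(\eta^\gamma+M^{-1/2}\big).$$

*Proof.* (a) We may assume that the orders satisfy $s\le s'$. Then $S'$ is also a state of order $s$, and $\log\mu'$ is at most $s$-rough. Disintegrating both laws over their common marginal gives a coupling in which $e\cdot u=e\cdot u'$ almost surely. Theorem 5.2 applies to almost every pair.

(b) Choose a sequence of $A$-bounded states whose measured components are dense, in the uniform norm on $3B$, among those of all $A$-bounded states. Let $S_i'$ be the first member of the sequence that fits $z_i$ within $2\eta$. Then $|e\cdot(u_i-u_i')|\le3\eta$, so Theorem 5.1 gives $|\bar\mu_i'-\bar\mu_i|\le C\eta^\gamma$ on $B$.

Let $\mathsf m$ and $\mathsf v$ be the empirical mean and variance of the $\bar\mu_i'$. They differ by at most $C\eta^\gamma$ from those of the $\bar\mu_i$. The latter are independent and bounded by $A^2$, so their empirical mean and variance have error $O(M^{-1/2})$. □

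The following example shows that the lower bound (2.4) cannot be dropped, even if all components are measured.

**Example 6.3.** Let $U$ be bounded, and let $c=0$, $f=0$ and $u=(x_1,x_2,-2x_3)$. For any positive $C^1$ functions $\mu_1,\mu_2,\mu_3$ of one variable, system (2.1) is satisfied by

$$\mu=\mu_1(x_1)+\mu_2(x_2)+\mu_3(x_3),\qquad p=-2\mu_1(x_1)-2\mu_2(x_2)+4\mu_3(x_3).$$

If the $\mu_i$ are random, the displacement is deterministic, whatever their law. They may be smooth and depend on finitely many random variables. They may also have only finite smoothness, so it matters that the modulus oscillates in every direction.

## 7. Concluding remarks

For uniformly rough moduli of order $s>1$ in three dimensions, one component of one displacement field identifies the normalized modulus and its statistics, under the assumptions of Theorems 5.2 and 6.2. The information is carried by the fine scales of the modulus, which a truncation to finitely many smooth modes discards.

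The results have clear limits. The measurement must resolve some of these scales. The exponent $\gamma$ is not explicit, and we expect the value given by our proof to be small. The estimator in Theorem 6.2(b) is not an efficient algorithm. We have not treated $s\le1$, planar elasticity, or a finite coefficient $\lambda$ that is as rough as $\mu$. A natural next step is to estimate the strain from the local spectrum of the measured component, as in Section 4, and to use it as data in the convex method of [16].

## References

[1] G. S. Alberti, S. Sanna, M. Santacesaria: *Inverse problems with a single random experiment*, arXiv:2612.13517 (2026).

[2] U. Albocher, P. E. Barbone, A. A. Oberai, I. Harari: *Uniqueness of inverse problems of isotropic incompressible three-dimensional elasticity*, J. Mech. Phys. Solids 73 (2014) 55–68.

[3] H. Ammari, E. Bretin, P. Millien, L. Seppecher: *A direct linear inversion for discontinuous elastic parameters recovery from internal displacement information only*, Numer. Math. 147 (2021) 189–226.

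[4] H. Ammari, A. Waters, H. Zhang: *Stability analysis for magnetic resonance elastography*, J. Math. Anal. Appl. 430 (2015) 919–931.

[5] E. B. Anderes, M. L. Stein: *Estimating deformations of isotropic Gaussian random fields on the plane*, Ann. Statist. 36 (2008) 719–741.

[6] N. Aronszajn: *A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order*, J. Math. Pures Appl. 36 (1957) 235–249.

[7] J. Bochnak, M. Coste, M.-F. Roy: *Real Algebraic Geometry*, Springer, Berlin (1998).

[8] G. Bal, C. Bellis, S. Imperiale, F. Monard: *Reconstruction of constitutive parameters in isotropic linear elasticity from noisy full-field measurements*, Inverse Problems 30 (2014), art. no. 125004.

[9] P. E. Barbone, N. H. Gokhale: *Elastic modulus imaging: on the uniqueness and nonuniqueness of the elastography inverse problem in two dimensions*, Inverse Problems 20 (2004) 283–296.

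[10] J.-M. Bony: *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Ann. Sci. École Norm. Sup. 14 (1981) 209–246.

[11] E. Bretin, E. Kacedan, L. Seppecher: *Multi-parameter identification in systems of PDEs from internal data*, arXiv:2505.17562 (2025).

[12] P. Caro, T. Helin, M. Lassas: *Inverse scattering for a random potential*, Anal. Appl. 17 (2019) 513–567.

[13] C. I. Cârstea: *A note on several inverse problems with generally random coefficients*, arXiv:2605.20004 (2026).

[14] G. Di Fazio, E. Francini, F. Raciti, S. Vessella: *Stable determination of a Lamé coefficient by one internal measurement of displacement*, arXiv:1702.01775 (2017).

[15] J. Fehrenbach, M. Masmoudi, R. Souchon, P. Trompette: *Detection of small inclusions by elastography*, Inverse Problems 22 (2006) 1055–1069.

[16] Z.-J. Gong, A. A. Khan, M. Sama, A. Zălinescu: *Estimating random coefficients in mixed variational problems with an application to the stochastic elasticity imaging inverse problem for tumor identification*, J. Convex Analysis 32/2 (2025) 321–357.

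[17] L. Hörmander: *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin (1985).

[18] M. Lassas, L. Päivärinta, E. Saksman: *Inverse scattering problem for a two dimensional random potential*, Comm. Math. Phys. 279 (2008) 669–703.

[19] L. Tartar: *H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations*, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990) 193–230.

[20] P. Whittle: *Bounds for the moments of linear and quadratic forms in independent variables*, Theory Probab. Appl. 5 (1960) 302–305.
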